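\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,cite,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Complete Facial Reduction by One Linear Program\\
for Semidefinite Relaxations with Tractable Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial facial reduction replaces semidefinite auxiliary problems by linear
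programs, at the risk of stopping before the minimal face.  We determine for
which types of constraints it never stops early.  We consider discrete
optimization problems with constraints from a fixed finite language that allows
variables to be fixed.  The relaxation combines level $k$ of the
Sherali--Adams hierarchy with a positive semidefinite moment matrix of
degree $d$.

We prove that if the language lies on the tractable side of the constraint
satisfaction dichotomy and $k\geq3d$, then one linear program identifies the
minimal face of the relaxation of every instance.  In particular, the
singularity degree is at most one.  The face is described by local events that
are forced to be empty or equal, and a principal submatrix of the moment matrix
gives an equivalent, strictly feasible formulation.  The relaxation is neither
strengthened nor moved to another level.

Both hypotheses are sharp.  For $k<3d$ one step can fail, although over the
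binary domain repeated steps still reach the minimal face.  For every other
language and all sufficiently large $k$, there are instances on which no number
of steps suffices.
\end{abstract}

\section{Introduction}

A feasible semidefinite program (SDP) that violates Slater's condition becomes
strictly feasible once its cone is replaced by the minimal face containing its
feasible set \cite{bw}.  Facial reduction (FR) finds this face through a
sequence of auxiliary SDPs.  The length of a shortest sequence, the singularity
degree, controls the error bounds of the problem \cite{sturm}.  Partial FR
\cite{pp} uses cheaper auxiliary problems, such as linear programs (LPs), but
does not guarantee strict feasibility.

Hu and Xu \cite{huxu} analyzed partial FR for relaxations of binary programs.
They showed that searches over the diagonally dominant (DD) and scaled
diagonally dominant cones end at faces that only fix variables or identify
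them.  They also showed that these searches can miss an equation such as
$\sum_i x_i=1$.  This leaves a basic question.  For which constraints is the
\emph{minimal} face of this simple kind, and when does linear programming find
it?

We answer this question for relaxations that contain enough Sherali--Adams
constraints.  Variables take values in a finite domain, and constraints come
from a fixed finite set $\Gamma$ of relations.  The relaxation consists of the
level-$k$ Sherali--Adams polytope \cite{sa} and a positive semidefinite (PSD)
moment matrix indexed by assignments to at most $d$ variables.  For binary
variables, $d=1$ and $k=3$ give the usual SDP of order $n+1$ with the McCormick
and triangle inequalities.  Feasibility of $\Gamma$-constraints is decidable in
polynomial time if $\Gamma$ has a cyclic polymorphism, and is NP-complete
otherwise \cite{bjk,bk,bulatov,zhuk}.  The first class includes Horn clauses,
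clauses with two literals, and linear equations over finite fields.
Optimization over such constraints remains NP-hard in general.  It includes the
stable set, binary polynomial optimization, and nearest codeword problems.

Our main result, Theorem~\ref{thm:main}, states that for every language in the
first class and all $k\geq3d$, a single LP exposes the minimal face.  Thus the
singularity degree is at most one, and the PSD constraint never lowers the
dimension of the Sherali--Adams polytope.  The face has the structure found in
\cite{huxu}, with local events in place of variables.  The reduced SDP is
obtained by deleting variables, rows, and columns, so it has no fill-in.

We also show that this is the exact scope of the method.  For every language in
the second class, the LP steps can stop without detecting a variable that the
SDP fixes to zero.  The threshold $3d$ for one step is optimal for every $d$.
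Below it, we prove that repeated LP steps still reach the minimal face when the
domain is binary.

The main difficulty is to produce a Slater point.  The usual construction
averages the lifts of feasible solutions \cite{tuncel,huyang}.  It is not
available here, because the relaxation may support local assignments that
belong to no solution.  For parity constraints this persists up to a level
linear in $n$ \cite{grigoriev,schoenebeck}.  Conditioning on such an assignment
lowers the level, and therefore leaves the relaxation.  We instead let the
polymorphism act on the polytope and show that its fixed points are PSD.  If the
polymorphism drives the probability of the missing assignments to zero, we use
hypercontractivity to trace this rare event to a quotient of the local
distributions.  We condition only on the sets of variables that determine that
quotient, and glue the result back at the original level.

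The closest results on singularity degree are due to Hu.  It is at most one for
the Shor relaxation of linear constraints and can be $n$ with quadratic
constraints \cite{hushor}.  It can be $\lfloor n/2\rfloor$ when linear equations
are multiplied by the variables \cite{hurlt}.  Affine FR \cite{huyang} and the
method of Hu, Smith, and Xu \cite{hsx} also use LPs, but they may strengthen the
relaxation and need not restore Slater's condition.  Mastrolilli
\cite{mastrolilli} obtains well-conditioned moment relaxations for min-closed
systems by adding all low-degree identities of the solution set.  Recognizing
such identities is the ideal membership problem \cite{br}, for which a dichotomy
was recently obtained \cite{imp}.  For distributions on actual solutions, our
Lemma~\ref{lem:kernel} is a statement about these identities, and we claim no
priority for that case.  Thapper and \v{Z}ivn\'y \cite{tz} showed that bounded
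levels of the LP and SDP hierarchies solve the same languages exactly.  A factor
of three between the two hierarchies also occurs for graph isomorphism
\cite{rs}.  These comparisons concern exactness or feasibility, whereas we
determine the minimal face of a given relaxation.

\paragraph{Organization.}
Section~\ref{sec:prel} defines the relaxations and the LP step.
Section~\ref{sec:structure} describes the minimal face and shows that fixed
points are PSD.  Section~\ref{sec:one} proves the main theorem.
Section~\ref{sec:limits} treats lower levels and the remaining languages.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
For a finite set $A$, we view elements of $\R^A$ both as functions and as signed
measures, and write $\mu(f):=\sum_a\mu(a)f(a)$.  The indicator of $U\subseteq A$
is $1_U$.  The smallest equivalence relation containing $\theta_1$ and
$\theta_2$ is $\theta_1\vee\theta_2$, and $[a]_\theta$ is the $\theta$-class of
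$a$.  The kernel of a map between finite sets is the equivalence relation whose
classes are its fibers.  The relative interior of a convex set $\mathcal C$ is
$\ri(\mathcal C)$.

\subsection{SDP relaxations of constraint systems}
A \emph{language} $\Gamma$ is a finite set of relations on a finite domain $D$.
An instance has variables $x_1,\ldots,x_n$ and constraints, each requiring a
tuple of variables to lie in a relation of $\Gamma$.  Its solution set is
$P\subseteq D^n$.  The indicators of the events $x_i=a$ turn it into a binary
program.

\begin{assumption}[Language and levels]\label{ass}
The language contains equality and every unary relation $\{a\}$, $a\in D$.  The
set $P$ is nonempty.  The integers $d\geq1$ and $k\geq2d$ are fixed, and $k$ is
at least the arity of every relation in $\Gamma$.
\end{assumption}

Throughout, $Q$ and $Q'$ denote sets of at most $k$ variables.  The letters
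$R,S,T$ denote sets of at most $d$ variables, which we call \emph{blocks}.  Let
$L$ be the affine space of families $y=(y_Q)$ of signed measures on the sets
$D^Q$ such that $y_\emptyset=1$, the marginal of $y_Q$ on $Q'\subseteq Q$ is
$y_{Q'}$, and $y_Q$ vanishes on assignments that violate a constraint inside
$Q$.  The moment matrix $M(y)$ acts on $V:=\bigoplus_S\R^{D^S}$ and is defined by
\[
f^TM(y)h:=\sum_{S,T}y_{S\cup T}(f_Sh_T).
\]
The Sherali--Adams polytope and the SDP relaxation are
\[
\cL:=\{y\in L\mid y\geq0\},
\qquad
\cR:=\{y\in\cL\mid M(y)\succeq0\}.
\]

\subsection{Partial facial reduction by linear programming}\label{sec:lpfr}
We regard $\cR$ as a conic system in $(y,M(y))$ over the product of a
nonnegative orthant and a PSD cone.  An \emph{exposing vector} is a pair
$w\geq0$, $W\succeq0$ with $\langle w,y\rangle+\langle W,M(y)\rangle=0$ on $L$.
The minimal face is determined by $\supp(y^*)$ and $\ker M(y^*)$ for any
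$y^*\in\ri(\cR)$.  The singularity degree is at most one if a single exposing
vector exposes this face.

An \emph{event equality} is a vector $f=1_U-1_{U'}\in V$, where $U\subseteq D^S$
and $U'\subseteq D^T$ may be empty.  The number $f^TM(y)f$ is the
$y_{S\cup T}$-measure of the set where exactly one of the two events occurs.
For $\mathcal C\subseteq\cL$, we call $f$ \emph{valid} on $\mathcal C$ if this
number is zero for all $y\in\mathcal C$.  Let $\cE(\mathcal C)$ be the span of
the valid event equalities.

Let $Z$ be the set of coordinates that vanish throughout $\cL$.  By strict
complementarity \cite{gt}, one LP finds $w^\circ\geq0$ that is orthogonal to $L$
and has support $Z$.  The set $Z$ determines the valid event equalities $f$.
Let $W$ be the sum of the corresponding matrices $ff^T$.  On $L$ we have
$\langle W,M(y)\rangle=\langle c,y\rangle$ for some $c$ supported in $Z$.  For
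large $\lambda$, the pair $(\lambda w^\circ-c,W)$ therefore exposes
\begin{equation}\label{eq:face}
\{y\geq0\mid y_Z=0\}\times\{Y\succeq0\mid Yf=0\text{ for }f\in\cE(\cL)\}.
\end{equation}
We call this one step of \emph{LP-partial FR}.  If the moment matrix is indexed
by all events on blocks, the matrices $ff^T$ are generators of the DD cone.  To
iterate, we impose the face in the original coordinates, as in \cite{hsx}:
\begin{equation}\label{eq:iterate}
\cL^0:=\cL,\qquad
\cL^{j+1}:=\{y\in\cL^j\mid M(y)f=0\text{ for }f\in\cE(\cL^j)\}.
\end{equation}
These polytopes contain $\cR$ and stabilize at a polytope $\cL^\infty$.

\subsection{Polymorphisms}
A \emph{polymorphism} of $\Gamma$ is a map $s:D^p\to D$ that preserves every
relation of $\Gamma$ when applied coordinatewise.  By Assumption~\ref{ass}, it
is \emph{idempotent}: $s(a,\ldots,a)=a$.  It is \emph{cyclic} if $p\geq2$ and
$s(a_1,\ldots,a_p)=s(a_2,\ldots,a_p,a_1)$.  The following combines results of
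\cite{geiger,bj,bjk,bk}.

\begin{thm}[Algebraic dichotomy]\label{thm:alg}
Exactly one of the following holds.
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item $\Gamma$ has a cyclic polymorphism of prime arity.
\item There is a map $\pi$ from a subset of $D$ onto $\{0,1\}$ such that the
preimage of every Boolean relation is a projection of the solution set of an
instance of $\Gamma$.
\end{enumerate}
\end{thm}

In case (i) we call $\Gamma$ \emph{tractable}, in view of \cite{bulatov,zhuk}.
In Sections~\ref{sec:structure} and~\ref{sec:one} we fix such a polymorphism
$s$, of prime arity $p$.

An \emph{algebra} is a finite set with an idempotent cyclic $p$-ary operation,
always written $s$.  A \emph{congruence} is the kernel of a homomorphism.
Products, subalgebras, and quotients of algebras are algebras.  If $\theta_1$
and $\theta_2$ are congruences, so is $\theta_1\vee\theta_2$.  By idempotence,
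every congruence class is a subalgebra.

A \emph{tree operation} is the identity or a composition $s(t_1,\ldots,t_p)$ of
tree operations in disjoint variables.  The complete tree of depth $h$ gives the
operation $s^h$ of arity $p^h$.  For a signed measure $\mu$ and a tree operation
$t$ of arity $N$, let $t\mu$ be the image of $\mu^{\otimes N}$ under $t$.  This
action commutes with homomorphisms, so $s\cL\subseteq\cL$.  For a probability
distribution $\mu$, idempotence gives $\supp(\mu)\subseteq\supp(t\mu)$.  A
distribution, or a family of distributions, is \emph{stationary} if $s\mu=\mu$.

\subsection{Two inequalities for product spaces}
Let $\mu$ be a distribution with full support on a finite set $A$, and let
$X_1,\ldots,X_N$ be independent samples.  For an equivalence relation $\theta$
on $A$, a random variable is \emph{$\theta$-measurable} if it depends only on
$[X_1]_\theta,\ldots,[X_N]_\theta$.  We write $\E[\,\cdot\mid\theta]$ for
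conditioning on these classes.

Let $\theta=\theta_1\vee\theta_2$.  There are $\rho<1$ and $c>0$, independent of
$N$, with the following properties.  If $F_l$ and $E_l$ are a
$\theta_l$-measurable function and event, and $F_l':=F_l-\E[F_l\mid\theta]$, then
\begin{align}
|\E[F_1'F_2']|&\leq\rho\,\|F_1'\|_2\|F_2'\|_2,\label{eq:wits}\\
\Pr(E_1\cap E_2\mid\theta)&\leq
\Pr(E_1\mid\theta)^{1/2}\Pr(E_2\mid\theta)^{1/2+c}.\label{eq:hyper}
\end{align}
Indeed, given the $\theta$-classes, the pairs
$([X_i]_{\theta_1},[X_i]_{\theta_2})$ are independent, and each has one of
finitely many laws with a connected bipartite support graph.  Such a pair has
maximal correlation below one \cite{wits}.  Its conditional expectation operator
is a contraction from $L^q$ to $L^2$ for some $q<2$ \cite{ag}.  Both bounds are
preserved by independent products \cite{wits,ag}.

\section{Structure of the minimal face}\label{sec:structure}

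We work in a slightly more general setting, which is needed again in
Section~\ref{sec:one}.  A \emph{local model of order $r$} consists of finitely
many algebras $A_j$ and a probability distribution $\mu_I$ on
$\prod_{j\in I}A_j$ for each set $I$ of at most $r$ indices, with consistent
marginals.  For $r\geq2$, its moment matrix on $\bigoplus_j\R^{A_j}$ is given by
$f^TM(\mu)h:=\sum_{i,j}\mu_{\{i,j\}}(f_ih_j)$.  A \emph{pair relation} is a
vector $f-f'$, where $f\in\R^{A_i}$ and $f'\in\R^{A_j}$ agree almost surely.  We
allow $i=j$.  Every $y\in\cL$ gives a local model of order $\lfloor k/d\rfloor$
on the algebras $D^S$, with moment matrix $M(y)$.

\subsection{The kernel of the moment matrix}

\begin{lem}[Pair relations span the kernel]\label{lem:kernel}
Let $\mu$ be a local model of order two with $M(\mu)\succeq0$.  Then
$M(s^h\mu)\succeq0$ for all $h$.  If $\ker M(\mu)\subseteq\ker M(s^h\mu)$ for
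all $h$, then $\ker M(\mu)$ is spanned by pair relations.
\end{lem}

\begin{proof}
Number the indices $1,2,\ldots$, and choose linear maps $\iota_j$ from
$\R^{A_j}$ to a Euclidean space with
$\langle\iota_if,\iota_jf'\rangle=\mu_{\{i,j\}}(ff')$.  Set $\iota_0:=0$.  If
$t=s^h$ has arity $N$, then
\begin{equation}\label{eq:tensor}
f^TM(t\mu)f=\Bigl\|\sum_i\iota_i^{\otimes N}(f_i\circ t)\Bigr\|^2.
\end{equation}
This proves the first assertion.

Fix $j$.  Let $F$ be the space of $j$th components of those kernel vectors that
vanish beyond index $j$.  For $0\leq i<j$, put
$C_i:=\iota_j^{-1}(\range\iota_i)$, and let $C:=\sum_iC_i\subseteq F$.  It
suffices to show $F=C$.  We can then remove the last nonzero component of a
kernel vector by subtracting pair relations, and use induction.

Let $u\in C^\perp$.  For each $i<j$, the condition $u\perp C_i$ gives a vector
$v_i\perp\range\iota_i$ with $\iota_j^Tv_i=u$.  Take $t=s^h$ of arity $N\geq j$,
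and let $f$ be a kernel vector vanishing beyond $j$.  The sum in
\eqref{eq:tensor} is zero.  Take its inner product with
$v_0\otimes\cdots\otimes v_{j-1}\otimes v_0^{\otimes(N-j)}$.  The terms with
$i<j$ vanish, and we obtain
\[
0=\langle f_j\circ t,u^{\otimes N}\rangle=\langle f_j,tu\rangle.
\]
Thus $tu\in F^\perp$ for all $u\in C^\perp$.

The space $C$ is rational.  Indeed, $C_0$ consists of the functions that vanish
on $\supp(\mu_{\{j\}})$, and each other $C_i$ consists of the functions that are
constant on the components of a support graph.  Choose a basis $u_1,\ldots,u_m$
of the lattice $C^\perp\cap\mathbb Z^{A_j}$, where $m=\dim C^\perp$.  It extends
to a basis of $\mathbb Z^{A_j}$, so it is linearly independent modulo $p$.  For
integral $u$,
\[
(su)(a)=\sum_{s(a_1,\ldots,a_p)=a}u(a_1)\cdots u(a_p)
\equiv u(a)^p\equiv u(a)\pmod p,
\]
because the nonconstant tuples form cyclic orbits of size $p$.  Hence
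$tu_l\equiv u_l\pmod p$, and $tu_1,\ldots,tu_m$ are linearly independent.
Therefore $\dim F^\perp\geq\dim C^\perp$, and $F=C$.
\end{proof}

\begin{thm}[Structure of the minimal face]\label{thm:structure}
Let $\Gamma$ be tractable and $y^*\in\ri(\cR)$.  Then every $\supp(y^*_Q)$ is a
subalgebra of $D^Q$, and $\ker M(y^*)=\cE(\cR)$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:kernel} gives $s^hy^*\in\cR$.  Among the points of $\cR$, the
point $y^*$ has the largest support and the smallest kernel.  Its supports are
therefore closed under $s$, and its kernel is spanned by pair relations.
Splitting a pair relation into level sets writes it as a combination of valid
event equalities.
\end{proof}

For $D=\{0,1\}$ and $d=1$, the PSD part of the minimal face thus records only
relations of the form $x_i=0$, $x_i=1$, $x_i=x_j$, and $x_i=1-x_j$.  We also
need a dual form of the lemma.

\begin{cor}[Signed extension]\label{cor:extension}
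Let $G$ be an algebra.  For each congruence $\theta$ other than equality, let
$g_\theta$ be a signed measure on $G/\theta$.  Suppose that $g_\theta$ has image
$g_{\theta'}$ whenever $\theta\subseteq\theta'$.  Then some signed measure on
$G$ has all the $g_\theta$ as its images.
\end{cor}

\begin{proof}
The uniform distribution on $G$ gives a local model on the algebras $G/\theta$.
Its kernel consists of the families $(f_\theta)$ whose sum vanishes on $G$, and
is unchanged by $s^h$.  By Lemma~\ref{lem:kernel}, it is spanned by relations
$f_\theta=f_{\theta'}$.  Such a function factors through
$G/(\theta\vee\theta')$, so $g_\theta(f_\theta)=g_{\theta'}(f_{\theta'})$.
Hence $\sum_\theta f_\theta\mapsto\sum_\theta g_\theta(f_\theta)$ is a
well-defined linear functional on a subspace of $\R^G$.  Extend it to $\R^G$.
\end{proof}

\subsection{Stationary models are positive semidefinite}

A stationary distribution $\mu$ defines, by Kolmogorov's extension theorem, a
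process $(X_v)$ on the infinite $p$-ary tree with root $o$.  The variables at
each depth are independent with law $\mu$, and $X_v$ is obtained by applying $s$
to the variables at the children of $v$.  This is a recursive tree process in
the sense of \cite{ab}.  The next proof shows that its first-order part
vanishes, an idea that goes back to the black noise of Tsirelson and Vershik
\cite{tv}.  Here we need a conditional version.

\begin{lem}[Commuting projections]\label{lem:commute}
Let $\mu$ be stationary on $A_1\times A_2$, with process $X_v=(X_v^1,X_v^2)$.
Let $\cF_l$ be the $\sigma$-algebra generated by all $X_v^l$.  Then the
conditional expectations onto $\cF_1$ and $\cF_2$ commute.
\end{lem}

\begin{proof}
The support of $\mu$ is a subalgebra.  On it, let $\theta$ be the join of the
kernels of the two projections.  Since $\theta$ is a congruence, the
$\sigma$-algebras generated by the classes $[X_v]_\theta$ at depth $h$ increase
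with $h$.  Their limit $\cG$ is contained in $\cF_1\cap\cF_2$.  Define the
finite-dimensional spaces
\[
U_l:=\{f(X_o^l)-\E[f(X_o^l)\mid\cG]\ :\ f\in\R^{A_l}\},\qquad l=1,2.
\]
We claim that $U_1\perp U_2$.  Otherwise let $r>0$ be the largest inner product
of unit vectors in these spaces, attained by functions $f_1$ and $f_2$.
Applying \eqref{eq:wits} at depth $h$ and letting $h\to\infty$ gives
$r\leq\rho<1$.

The process is the product of $p$ independent copies of itself, one below each
child of the root.  Under this identification, $L^2(\cG)=L^2(\cG)^{\otimes p}$,
and $f_l(X_o^l)$ lies in $(U_l\oplus L^2(\cG))^{\otimes p}$.  Write
$f_l(X_o^l)=\sum_JF_{l,J}$, where $J\subseteq\{1,\ldots,p\}$ is the set of
factors taken in $U_l$.  Terms with different $J$ are orthogonal, also for
different $l$, and $F_{l,\emptyset}=\E[f_l(X^l_o)\mid\cG]$.  Hence
\[
r=\sum_{J\neq\emptyset}\langle F_{1,J},F_{2,J}\rangle
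\leq\sum_{J\neq\emptyset}r^{|J|}\,\frac{\|F_{1,J}\|^2+\|F_{2,J}\|^2}{2},
\qquad
\sum_{J\neq\emptyset}\|F_{l,J}\|^2=1.
\]
Since $0<r<1$, this forces $F_{1,J}=0$ whenever $|J|\geq2$.

Let $K$ be the support of the conditional law of $X_o^1$ given $\cG$, and define
$K_1,\ldots,K_p$ in the same way for the children.  These are independent copies
of $K$.  The children are conditionally independent given $\cG$, so
$K=s(K_1,\ldots,K_p)$.  By the preceding paragraph, $f_1\circ s$ is almost
surely a sum of functions of one argument on $K_1\times\cdots\times K_p$.

Let $B$ be maximal under inclusion among the sets with $\Pr(K=B)>0$.  With
positive probability all $K_i$ equal $B$.  Since $s(B,\ldots,B)\supseteq B$,
maximality shows that $B$ is a subalgebra.  Moreover, $f_1\circ s$ is additive
on $B^p$.  Cyclicity and idempotence then give
\[
f_1(s(b_1,\ldots,b_p))=\frac1p\sum_{i=1}^pf_1(b_i)\qquad(b_i\in B).
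\]
A finite set of reals that is closed under such averages has one element.  Thus
$f_1$ is constant on $B$.  Every possible value of $K$ lies in such a set $B$,
so $f_1(X_o^1)$ is $\cG$-measurable.  This contradicts the choice of $f_1$ and
proves the claim.

Any function $F_l$ of the variables $X^l_v$ at depth $h$ lies in
$(U_l\oplus L^2(\cG))^{\otimes p^h}$.  The claim gives
$\langle F_1,F_2\rangle=\langle\E[F_1\mid\cG],\E[F_2\mid\cG]\rangle$.  These
functions are dense in $L^2(\cF_l)$.  The product of the two conditional
expectations, in either order, is therefore $\E[\,\cdot\mid\cG]$.
\end{proof}

\begin{prop}[Stationary models]\label{prop:psd}
If $\mu$ is a stationary local model of order three, then $M(\mu)\succeq0$, and
$\ker M(\mu)$ is spanned by pair relations.
\end{prop}

\begin{proof}
Let $H_j$ be the $L^2$ space of the process of $\mu_{\{j\}}$.  Let
$C_{ij}:H_j\to H_i$ be conditional expectation in the process of
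$\mu_{\{i,j\}}$.  The operator matrix $C=(C_{ij})$ is self-adjoint.  Its
quadratic form on functions of the roots is that of $M(\mu)$.

Any three indices $i,j,l$ have a joint process.  In it, the projections $\Pi_i$
and $\Pi_j$ onto $H_i$ and $H_j$ commute by Lemma~\ref{lem:commute}.
Restricting $\Pi_i\Pi_j=\Pi_i\Pi_j\Pi_i$ to $H_l$ gives
$C_{ij}C_{jl}=C_{ij}C_{ji}C_{il}$.  Summing over $j$ yields $C^2=\Delta C$,
where $\Delta$ is block diagonal with blocks $\sum_jC_{ij}C_{ij}^*\succeq I$.
Taking adjoints shows that $\Delta$ commutes with $C$.  Hence
$C=C\Delta^{-1}C\succeq0$.  The second assertion follows from
Lemma~\ref{lem:kernel}.
\end{proof}

\section{One LP step identifies the minimal face}\label{sec:one}

In this section $k\geq3d$.  Fix $y^*\in\ri(\cR)$ and put $G_Q:=\supp(y_Q^*)$.
These are algebras, and restriction maps $G_Q$ onto $G_{Q'}$ for
$Q'\subseteq Q$.  We must show that no point of $\cL$ has support outside the
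sets $G_Q$.

A stationary point of $\cL$ with support outside these sets would give a
contradiction, by Proposition~\ref{prop:psd}.  However, stationary points need
not cover the support of $\cL$.  For $s(a,b)=a\wedge b$, for instance, they are
just the integral solutions.  We therefore use stationary families that are
defined on only some of the sets $Q$.  They carry extra labels, which allow us
to glue them to $y^*$.

\subsection{Patches}

A \emph{frame} assigns to each $Q$ a finite, possibly empty, set of \emph{cells
over $Q$}.  It assigns to each inclusion $Q'\subseteq Q$ an injection
$j\mapsto j^Q$ from the cells over $Q'$ to the cells over $Q$.  We require
$j^{Q'}=j$ and $(j^Q)^{Q''}=j^{Q''}$ for $Q\subseteq Q''$.  A cell over $Q$ is
\emph{cut at $Q'\subseteq Q$} if it is not of the form $j^Q$ with $j$ over $Q'$.

A \emph{node} is a pair $(i,\theta)$, where $i$ is a cell over $Q$ and $\theta$
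is a congruence of $G_Q$.  For a congruence $\theta$ of $G_{Q'}$, let $\theta^Q$
be its preimage on $G_Q$, and identify $G_Q/\theta^Q$ with $G_{Q'}/\theta$.  The
nodes $(j,\theta)$ and $(j^Q,\theta^Q)$ are \emph{adjacent}.  If $i$ is cut at
$Q'$, the nodes $(i,\theta^Q)$ with $\theta$ a congruence of $G_{Q'}$ are
\emph{anchors}.  A node is \emph{anchored} if its connected component contains
an anchor.

A \emph{state} of a cell $i$ over $Q$ consists of an assignment $x\in D^Q$ that
satisfies the constraints inside $Q$, and a \emph{label}
$\ell_\theta\in G_Q/\theta$ for each anchored node $(i,\theta)$.  Whenever $i$
is cut at $Q'$, we require
\begin{equation}\label{eq:cut}
x|_{Q'}\in G_{Q'},
\qquad
\ell_{\theta^Q}=[x|_{Q'}]_\theta
\quad\text{for every congruence $\theta$ of $G_{Q'}$}.
\end{equation}
The states of $i$ form an algebra $B_i$.  Restricting $x$ and keeping the labels
$\ell_{\theta^Q}$ defines a homomorphism $B_{j^Q}\to B_j$, which we call a
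\emph{link}.  It respects \eqref{eq:cut} because, by injectivity, $j^Q$ is cut
wherever $j$ is cut.

A \emph{patch} is a frame together with probability distributions $\mu_i$ on the
$B_i$ such that each link carries $\mu_{j^Q}$ to $\mu_j$.  Its \emph{excess} is
\[
\sum_Q\ \sum_{i\text{ over }Q}\mu_i(\{x\notin G_Q\}).
\]
The patches on a given frame form a polytope that is preserved by tree
operations.  A point of $\cL$ is a patch with one cell over each $Q$ and no
labels.

\subsection{Existence of a stationary patch}

We will consider sequences of events $E_\nu\subseteq A^{N_\nu}$ under the
product measures of one distribution with full support, and a scale
$\varepsilon_\nu>0$.  Limits are taken along a fixed nonprincipal ultrafilter,
and the index $\nu$ is suppressed.  The quantity
$m(E):=\lim\Pr(E)/\varepsilon\in[0,\infty]$ is finitely additive.  We call $E$
\emph{rare} if $m(E)<\infty$.  For random variables with values in a fixed
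finite set, $Y\approx Y'$ means that $\{Y\neq Y'\}$ is rare.

\begin{lem}[Rare events]\label{lem:rare}
Let $\theta=\theta_1\vee\theta_2$.
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item If $E_l$ is rare and $\theta_l$-measurable for $l=1,2$, then for every
$\eta>0$ there is a rare $\theta$-measurable event $E'$ with
$m((E_1\cap E_2)\setminus E')\leq\eta$.
\item If $Y_l$ is $\theta_l$-measurable for $l=1,2$ and $Y_1\approx Y_2$, then
$Y_1\approx Y$ for some $\theta$-measurable $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), put $w:=\Pr(E_1\mid\theta)+\Pr(E_2\mid\theta)$ and $E':=\{w>\delta\}$.
This event is rare by Markov's inequality.  By \eqref{eq:hyper},
$\Pr((E_1\cap E_2)\setminus E')\leq\delta^c\,\E[w]$.  Take $\delta$ small.

For (ii), let $F_l$ be the indicator of $Y_l=b$.  By \eqref{eq:wits},
\[
\|F_1-F_2\|^2\geq\|F_1'-F_2'\|^2\geq(1-\rho)\|F_1'\|^2.
\]
Summing over $b$ gives
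\[
\frac{2\Pr(Y_1\neq Y_2)}{1-\rho}
\geq\E\Bigl[1-\sum_b\Pr(Y_1=b\mid\theta)^2\Bigr]
\geq\E\Bigl[1-\max_b\Pr(Y_1=b\mid\theta)\Bigr].
\]
Let $Y$ be a conditionally most likely value of $Y_1$.
\end{proof}

\begin{prop}[Localization]\label{prop:local}
If some patch has positive excess, then some stationary patch has positive
excess.
\end{prop}

\begin{proof}
For a patch $\mu$, let $A_i\subseteq B_i$ be the subalgebra generated by
$\supp(\mu_i)$.  Define the \emph{size} of a cell $i$ over $Q$ as
\[
|A_i|\prod_{\theta:\ (i,\theta)\text{ not anchored}}|G_Q/\theta|.
\]
Among all patches with positive excess, choose one for which the largest cell
size is minimal.  Replacing $\mu$ by $s^h\mu$ for large $h$, we may assume that
$\supp(\mu_i)=A_i$.  The links $A_{j^Q}\to A_j$ are then surjective.

The closed convex hull of the patches $t\mu$, over all tree operations $t$, is
mapped into itself by $s$.  By Brouwer's theorem it contains a stationary patch.
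If that patch has positive excess, we are done.  Otherwise there is a sequence
of tree operations $t=t_\nu$, of arities $N=N_\nu$, for which the excess
$\varepsilon=\varepsilon_\nu$ of $t\mu$ tends to zero.  It is positive by
idempotence.  We will construct a patch that contradicts minimality.

For each cell $i$ over $Q$, let $X\in A_i^N$ have law $\mu_i^{\otimes N}$.  Let
$O_i$ be the event that the assignment in the state $t(X)$ lies outside $G_Q$.
Then $\sum_im(O_i)=1$.  Through the links, we regard events and random variables
for $j$ also as events and random variables for $j^Q$.

\smallskip\noindent\emph{Step 1: a new frame.}
Choose a cell $i_0$, a homomorphism $\varphi_0$ of $A_{i_0}$ onto an algebra
$C$, and a rare $\ker\varphi_0$-measurable event $E$ with
\[
\alpha:=m(E\cap O_{i_0})>0,
\]
in such a way that $|C|$ is minimal.  A choice exists, since we may take
$\varphi_0$ to be the identity and $E=O_{i_0}$ for a suitable $i_0$.  Since
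$\varepsilon\to0$, the whole space is not rare, so $|C|\geq2$.  We regard $E$ as
a subset of $C^N$.  After shrinking $E$ and adjusting $\alpha>0$, we may assume
that $t$ has one fixed value $b\in C$ on $E$.

Let $\beta$ be the image of $\mu_{i_0}$ under $\varphi_0$.  The new cells over
$Q$ are the pairs $(i,\varphi)$, where $i$ is an old cell over $Q$ and
$\varphi:A_i\to C$ is a homomorphism carrying $\mu_i$ to $\beta$.  Define
$(j,\varphi)^Q$ to be $j^Q$ together with the composition of the link and
$\varphi$.  This is a frame.  The cell $(i,\varphi)$ is cut at $Q'$ in two cases.
Either $i$ was cut at $Q'$, or $i=j^Q$ with $j$ over $Q'$ and $\varphi$ does not
factor through the link.  We call the second case a \emph{new cut}.

If $(i,\theta)$ was anchored, then $((i,\varphi),\theta)$ is anchored.  Indeed,
an old path to an anchor either lifts to the new frame or is stopped by a new
cut, and in the latter case the lift ends at an anchor.  We call the remaining
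anchored nodes \emph{newly anchored}.

\smallskip\noindent\emph{Step 2: candidate labels.}
For an old node $(i,\theta)$, let $Y_{i,\theta}\in G_Q/\theta$ be the class of
the assignment in $t(X)$, defined arbitrarily on $O_i$.  At adjacent nodes these
variables agree outside a rare event.  We define variables
$H_{i,\theta}\approx Y_{i,\theta}$ as follows.

If $(i,\theta)$ was anchored, let $H_{i,\theta}$ be the label $\ell_\theta$ of
$t(X)$.  These variables agree exactly at adjacent nodes.  The relation
$H_{i,\theta}\approx Y_{i,\theta}$ holds at an anchor by \eqref{eq:cut}, and
hence along every path from it.

Otherwise, consider the congruences $\gamma$ of $A_i$ for which
$Y_{i,\theta}\approx H$ for some $\gamma$-measurable $H$.  By
Lemma~\ref{lem:rare}(ii), there is a largest one, $\gamma_{i,\theta}$.  Let
$H_{i,\theta}$ be a corresponding variable.  At adjacent nodes,
$\gamma_{j^Q,\theta^Q}$ contains the preimage of $\gamma_{j,\theta}$.  It
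therefore contains the kernel of the link, and descends to a congruence of $A_j$
with the defining property.  Thus $\gamma_{j^Q,\theta^Q}$ equals the preimage of
$\gamma_{j,\theta}$.  It follows that
\begin{equation}\label{eq:nofactor}
\gamma_{i,\theta}\not\subseteq\ker\varphi
\quad\text{whenever $((i,\varphi),\theta)$ is newly anchored.}
\end{equation}
To see this, follow a path to an anchor.  That anchor comes from a new cut.
There $\gamma_{i,\theta}$ contains the kernel of the link, and $\ker\varphi$ does
not.  The property is preserved along the path, since both congruences are
transported by preimages under surjective links.

\smallskip\noindent\emph{Step 3: removing defects.}
The \emph{defects} of a new cell $(i,\varphi)$ over $Q$ are the following
events.  Here $j$ ranges over the old cells over sets $Q'\subseteq Q$ with
$j^Q=i$, and $\theta$ ranges over the congruences of $G_{Q'}$.
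\begin{enumerate}[label=(\alph*),nosep]
\item The events $O_j$ and $\{H_{j,\theta}\neq Y_{j,\theta}\}$, if
$(i,\varphi)$ has a new cut at $Q'$.
\item The event $\{H_{i,\theta^Q}\neq H_{j,\theta}\}$, if
$((i,\varphi),\theta^Q)$ is newly anchored.
\end{enumerate}
Each defect $F$ is rare and is $\gamma$-measurable for a congruence
$\gamma\not\subseteq\ker\varphi$ of $A_i$.  In (a), take the kernel of the link.
In (b), take $\gamma_{i,\theta^Q}$ and use \eqref{eq:nofactor}.

Fix $\eta>0$.  The congruence $\gamma\vee\ker\varphi$ defines a quotient of $C$
with fewer than $|C|$ elements.  Lemma~\ref{lem:rare}(i) gives a rare event
$E_F\subseteq C^N$, measurable with respect to this quotient, such that
\[
m\bigl(F\cap\{\varphi(X)\in E\setminus E_F\}\bigr)\leq\eta.
\]
Since $\varphi$ and $\varphi_0$ both have law $\beta$, the event
$\{\varphi_0(X)\in E_F\}$ is also rare.  The minimality of $|C|$ therefore gives
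$m(O_{i_0}\cap\{\varphi_0(X)\in E_F\})=0$.  Let $E^\eta$ be obtained from $E$ by
removing the sets $E_F$ for the finitely many defects of all new cells.  Then
\[
m(E^\eta\cap O_{i_0})=\alpha,
\qquad
\alpha\leq m(E^\eta)\leq m(E)<\infty.
\]

\smallskip\noindent\emph{Step 4: the new patch.}
For each new cell $(i,\varphi)$, condition on $\varphi(X)\in E^\eta$.  Consider
the joint law of the old state $t(X)$ and the variables $H_{i,\theta}$ at newly
anchored nodes.  Take its limit in $\nu$, and then a common limit point as
$\eta\to0$.  Call the result $\mu'_{(i,\varphi)}$.

After the first limit, each defect has conditional probability at most
$\eta/\alpha$.  Outside the defects, \eqref{eq:cut} holds at the new cuts, and
it is inherited at the old cuts.  A link of the new frame carries the
conditional law of $X$ to the conditional law of $X$ and commutes with $t$.
Outside the defects (b), it also preserves the new labels.  Hence $\mu'$ is a
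patch.  The cell $(i_0,\varphi_0)$ contributes at least $\alpha/m(E)>0$ to its
excess.

Finally, $\mu'_{(i,\varphi)}$ is supported on the product of $\varphi^{-1}(b)$
and the quotients $G_Q/\theta$ at newly anchored nodes.  This product is an
algebra, and $|\varphi^{-1}(b)|<|A_i|$.  Thus $(i,\varphi)$ has smaller size than
$i$, which contradicts the choice of $\mu$.
\end{proof}

\subsection{Gluing a patch to the relaxation}

Let $\mu$ be a patch, and let $\bar\mu_i$ be the law of the assignment $x$ under
$\mu_i$.  The labels let us cancel the marginals of $\bar\mu_i$ at the cuts.

\begin{lem}[Compensation]\label{lem:glue}
There are signed measures $g_i$ of total mass one on $G_Q$, for the cells $i$
over $Q$, such that $g_{j^Q}$ has marginal $g_j$, and $g_i$ and $\bar\mu_i$ have
the same marginal on $Q'$ whenever $i$ is cut at $Q'$.
\end{lem}

\begin{proof}
We construct a signed measure $g_{i,\theta}$ of mass one on $G_Q/\theta$ for
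every node.  We require that adjacent nodes receive the same measure, and that
$g_{i,\theta}$ has image $g_{i,\theta'}$ for $\theta\subseteq\theta'$.

At an anchored node, take the law of the label.  If $\theta\subseteq\theta'$, a
path from $(i,\theta)$ to an anchor also carries $(i,\theta')$ to an anchor.
There the two laws are compatible by \eqref{eq:cut}, so they are compatible at
$i$.

Treat the other components in increasing order of $|G_Q/\theta|$.  A one-element
quotient receives mass one.  Otherwise, choose a node $(i,\theta)$ in the
component.  Compatible measures on all proper quotients of $G_Q/\theta$ are
already defined.  By Corollary~\ref{cor:extension}, their extensions to
$G_Q/\theta$ form a nonempty affine space.  Closed walks at $(i,\theta)$ induce
a finite group of automorphisms of $G_Q/\theta$.  Each walk transports the
proper quotients together with their measures, so this group preserves the
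affine space.  Average an extension over the group and transport it through the
component.

Finally, let $g_i$ be the measure for the equality congruence.
\end{proof}

Define
\begin{equation}\label{eq:z}
z_Q:=\sum_{i\text{ over }Q}(\bar\mu_i-g_i).
\end{equation}
In the marginal of $z_Q$ on $Q'$, the cells cut at $Q'$ contribute zero.  The
other cells correspond bijectively to the cells over $Q'$.  Thus the $z_Q$ have
consistent marginals, and $z_\emptyset=0$.  They vanish on assignments that
violate a constraint and are nonnegative outside $G_Q$.  Hence
$y^*+\delta z\in\cL$ for small $\delta>0$.

\begin{lem}[A stationary patch gives a feasible direction]\label{lem:direction}
If $\mu$ is stationary, then $M(y^*+\delta z)\succeq0$ for all small $\delta>0$.
\end{lem}

\begin{proof}
Call cells $j$ over $S$ and $j'$ over $T$ \emph{equivalent} if
$j^{S\cup T}=j'^{\,S\cup T}$.  This relation is transitive, because the
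injections compose and a union of three blocks has at most $k$ elements.  Each
equivalence class gives a stationary local model of order three on its algebras
$B_j$.  Let $M'$ be the direct sum of their moment matrices.  It acts on
$V':=\bigoplus_j\R^{B_j}$, where $j$ runs over all cells over blocks.  By
Proposition~\ref{prop:psd}, $M'\succeq0$, and $\ker M'$ is spanned by pair
relations within the classes.

Define a bilinear form $\Lambda$ on $V'\times V$ by
\[
\Lambda(u,h):=\mu_{j^{S\cup R}}(uh)
\qquad(j\text{ over }S,\quad u\in\R^{B_j},\quad h\in\R^{D^R}).
\]
Evaluating on a union of three blocks shows that $\Lambda(u,\cdot)=0$ for every
pair relation $u$, and hence for every $u\in\ker M'$.

By Theorem~\ref{thm:structure}, $K:=\ker M(y^*)$ has a basis of vectors
$f=f_S-f_T$, where $f_S=f_T$ on $G_{S\cup T}$.  Fix such an $f$.  Let $\theta$
be the join of the kernels of the restrictions of $G_{S\cup T}$ to $S$ and $T$.
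On $G_{S\cup T}$, both $f_S$ and $f_T$ equal one function $\bar f$ of the
$\theta$-class.

Let $i$ be a cell over $S\cup T$.  We claim that, on $B_i$, the function
$f_S-f_T$ is a sum of functions of the states of those cells over $S$ and $T$
that extend to $i$.  This is clear if $i$ is cut at neither block.  If $i$ is
cut only at $T$, then $f_T=\bar f(\ell_\theta)$ by \eqref{eq:cut}.  This label
is also part of the state over $S$, because $\theta$ is the preimage of a
congruence of $G_S$.  The case of $S$ is symmetric.  If $i$ is cut at both
blocks, then $f_S=\bar f(\ell_\theta)=f_T$.  This proves the claim.

Let $f'\in V'$ be the sum of these summands over all $i$.  Then
\begin{equation}\label{eq:two}
f^TM(z)h=\Lambda(f',h)\quad(h\in V),
\qquad
\Lambda(u,f)=u^TM'f'\quad(u\in V').
\end{equation}
For the first identity, take $h\in\R^{D^R}$ and put $Q=R\cup S\cup T$.  The left
side is $z_Q((f_S-f_T)h)$.  The measures $g_i$ contribute zero, as do the cells
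cut at $S\cup T$, because $f_S=f_T$ on $G_{S\cup T}$.  Substituting the claim on
the remaining cells gives $\Lambda(f',h)$.

For the second identity, take $u\in\R^{B_l}$ with $l$ over $R$.  Then
$\Lambda(u,f)=\mu_{l^Q}(u(f_S-f_T))$.  If $l^Q$ is cut at $S\cup T$, this is
zero, and no cell over $S$ or $T$ is equivalent to $l$.  Otherwise $l^Q=i^Q$ for
a cell $i$ over $S\cup T$.  The cells over $S$ and $T$ equivalent to $l$ are
then exactly those that extend to $i$, and the claim applies.

Extend $f\mapsto f'$ linearly to $K$.  By \eqref{eq:two},
$f^TM(z)f=f'^{\,T}M'f'\geq0$ for $f\in K$.  If equality holds, then
$f'\in\ker M'$, so $M(z)f=0$.  Pass to the quotient of $V$ by the common kernel
of $M(y^*)$ and $M(z)$.  There $M(y^*)$ is PSD, and $M(z)$ is positive definite
on its kernel.  A Schur complement shows that $M(y^*)+\delta M(z)$ is positive
definite on this quotient for small $\delta>0$.
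\end{proof}

\begin{thm}[One LP step suffices]\label{thm:main}
Let $\Gamma$ be tractable and $k\geq3d$.  For every instance, each
$y^*\in\ri(\cR)$ satisfies
\[
y^*\in\ri(\cL),\qquad\ker M(y^*)=\cE(\cL).
\]
Hence \eqref{eq:face} is the minimal face, and the singularity degree of $\cR$
is at most one.
\end{thm}

\begin{proof}
Suppose that some point of $\cL$ has support outside that of $y^*$.  This point
is a patch with positive excess.  Proposition~\ref{prop:local} gives a
stationary patch with positive excess.  Define $z$ from it by \eqref{eq:z}.  By
Lemma~\ref{lem:direction}, $y^*+\delta z\in\cR$ for small $\delta>0$.  This
point has a positive coordinate outside $\supp(y^*)$, which contradicts
$y^*\in\ri(\cR)$.

Thus $y^*$ has the largest support in $\cL$, and so lies in $\ri(\cL)$.
Validity of an event equality depends only on the support.  Therefore
$\cE(\cL)=\cE(\cR)=\ker M(y^*)$ by Theorem~\ref{thm:structure}.
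Section~\ref{sec:lpfr} provides the exposing vector.
\end{proof}

\begin{cor}[A sparse, strictly feasible formulation]\label{cor:reduced}
Under the hypotheses of Theorem~\ref{thm:main}, let $I$ be a set of coordinates
of $V$ whose unit vectors form a basis of $V/\cE(\cL)$.  Then
\[
\cR=\{y\in L\mid y_Z=0,\ y\geq0,\ M(y)_{I,I}\succeq0\}.
\]
Some feasible point is positive outside $Z$ and has $M(y)_{I,I}\succ0$.  In
particular, $\dim\cR=\dim\cL$.  The sets $Z$ and $I$ are computable in
polynomial time.
\end{cor}

\begin{proof}
For $y\in\cL$, a valid event equality $f=1_U-1_{U'}$, and $h\in\R^{D^R}$,
\begin{equation}\label{eq:subst}
f^TM(y)h=y_{R\cup S\cup T}((1_U-1_{U'})h)=0.
\end{equation}
Thus $M(y)$ defines a form on $V/\cE(\cL)$, whose matrix is $M(y)_{I,I}$.  The
point $y^*$ is strictly feasible by Theorem~\ref{thm:main}.  One LP gives $Z$,
and Gaussian elimination gives $I$.
\end{proof}

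By Sturm's error bound \cite{sturm}, Theorem~\ref{thm:main} also applies to
solvers that perform no reduction.  On bounded sets, a point that violates the
constraints by at most $\delta\leq1$ is at distance $O(\sqrt\delta)$ from $\cR$,
with a constant that depends on the instance.

\section{Limits of LP-partial facial reduction}\label{sec:limits}

\subsection{Levels below \texorpdfstring{$3d$}{3d}}

\begin{example}[The threshold is optimal]
Let $D=\{0,1\}$ and $\chi_S:=\prod_{i\in S}(1-2x_i)$.  Take disjoint blocks
$R,S,T$ of size $d$, with the parity constraints $\chi_R=\chi_S$ and
$\chi_S=\chi_T$.  They have the cyclic polymorphism $a\oplus b\oplus c$.  If
$2d\leq k<3d$, each $Q$ contains at most one constraint.  The uniform
distributions on the locally satisfying assignments form a point of $\cL$, under
which $\chi_R\neq\chi_T$ has probability $1/2$.  On $\cR$, however, the Gram
vectors of $\chi_R,\chi_S,\chi_T$ coincide.  One step therefore does not reach
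the minimal face.
\end{example}

For binary variables, further steps close the gap.  This includes the case
$k=2d$ of a doubly nonnegative moment matrix.

\begin{thm}[Binary variables]\label{thm:binary}
Let $D=\{0,1\}$ and let $\Gamma$ be tractable.  For every $k\geq2d$, LP-partial
FR terminates at the minimal face.
\end{thm}

\begin{proof}
By the Boolean classification \cite{schaefer,bjk}, we may take $s$ to be
$a\wedge b$, $a\vee b$, $a\oplus b\oplus c$, or the ternary majority.  Each
$\cL^j$ is preserved by $s$.  Indeed, by induction the supports of a point of
$\ri(\cL^j)$ are subalgebras.  On the support for $S\cup T$, let $\theta$ be the
join of the kernels of the two restrictions.  The equations in
\eqref{eq:iterate} say that $y_{R\cup S}$ and $y_{R\cup T}$ give the same joint
law to the $\theta$-class and $x|_R$.  Both laws are images under homomorphisms,
so $s$ preserves their equality.

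By Theorem~\ref{thm:structure}, it suffices to find a point of
$\ri(\cL^\infty)$ with a PSD moment matrix.  Take $y\in\ri(\cL^\infty)$.  All
$s^hy$ have the same support as $y$, and so lie in $\ri(\cL^\infty)$.

For $a\oplus b\oplus c$, use the functions $\chi_S$ above.  For $a\wedge b$, use
$\chi_S:=\prod_{i\in S}x_i$ instead; the case $a\vee b$ is symmetric.  These
functions span the functions on blocks, so it suffices to consider
$Y:=(y_{S\cup T}(\chi_S\chi_T))$.  Applying $s^h$ raises every entry of $Y$ to
the power $p^h$.  By the Cauchy--Schwarz inequality, $Y_{ST}^2\leq Y_{SS}Y_{TT}$.
If equality holds with nonzero entries, then $\chi_S=\pm\chi_T$ almost surely.
The two rows then agree up to sign, since $y\in\cL^\infty$.  Delete zero rows
and such repeated rows, together with their columns, and scale the diagonal to
one.  All off-diagonal entries now have absolute value below one.  For large
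$h$, the entrywise power is diagonally dominant, and hence PSD.

For majority with $k\geq3$, the supports of $y$ are determined by their binary
projections, which are strongly $3$-consistent.  Every supported assignment
therefore extends to a solution \cite{jcc}.  The uniform distribution on $P$
gives the required point.

For majority with $k=2$, we have $d=1$.  Delete constant variables, and keep one
variable from each group of equal or complementary ones.  If a variable has mean
$q$, the first-order terms of its majority carry the fraction
$12q(1-q)/(3+4q(1-q))\leq3/4$ of the variance.  Thus $s$ maps a correlation of
absolute value $r<1$ to one of absolute value at most $(3r+r^2)/4$.  The
correlation matrix of $s^hy$ tends to the identity, so $M(s^hy)\succeq0$ for
large $h$.
\end{proof}

\subsection{Languages without a cyclic polymorphism}

The converse of Theorem~\ref{thm:main} uses the known gap between LP and SDP
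reasoning on the pigeonhole principle \cite{ghp,dmr}.

\begin{thm}[Dichotomy for LP-partial FR]\label{thm:dichotomy}
For every language $\Gamma$ there is an integer $k_0$ such that, for all
$d\geq1$ and $k\geq\max\{3d,k_0\}$, the following are equivalent.
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item $\Gamma$ is tractable.
\item On every instance, one step of LP-partial FR reaches the minimal face.
\item On every instance, LP-partial FR terminates at the minimal face.
\end{enumerate}
For $D=\{0,1\}$, \emph{(i)} and \emph{(iii)} are equivalent for all
$k\geq\max\{2d,k_0\}$.
\end{thm}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:binary}, it remains to refute (iii) when
$\Gamma$ is not tractable and $k\geq\max\{2d,k_0\}$.  Theorem~\ref{thm:alg}(ii)
gives gadgets for the Boolean relations $c=a+b$ and $ab=0$.  Let $k_0$ bound
their numbers of variables.

Put $k':=\max\{k,3d\}$ and $q:=2k'+2$.  Use Boolean variables $w$ and $u_{ij}$,
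for $q+1$ pigeons $i$ and $q$ holes $j$, subject to
\[
\sum_ju_{ij}=w,\qquad u_{ij}u_{i'j}=0\quad(i\neq i').
\]
Express each sum through partial sums, and replace each relation by its gadget.
The all-zero assignment gives a solution.

Let $y\in\cR$.  Write $v$ and $v_{ij}$ for the Gram vectors of the events $w=1$
and $u_{ij}=1$.  Since each gadget has at most $k$ variables,
$\sum_jv_{ij}=v$ and $v_{ij}\perp v_{i'j}$.  Taking inner products with the
constant function also gives $\sum_j\|v_{ij}\|^2=\|v\|^2$.  Hence
\[
(q+1)^2\|v\|^2=\Bigl\|\sum_j\sum_iv_{ij}\Bigr\|^2
\leq q\sum_j\Bigl\|\sum_iv_{ij}\Bigr\|^2=q(q+1)\|v\|^2.
\]
Thus $w=1$ has probability zero throughout $\cR$.

Now set $w=1$.  Fix representatives in $D$ of the two Boolean values, and fix an
extension of each satisfying tuple to its gadget.  Every variable is then a
function of the holes of at most two pigeons.  For a set of at most $k'$
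variables, assign distinct, uniformly random holes to the pigeons involved.
These distributions are consistent and satisfy the constraints, so they give a
point $y\in\cL$.  They are defined on unions of three blocks, so
\eqref{eq:subst} shows that $y\in\cL^j$ implies $y\in\cL^{j+1}$.  Hence
$y\in\cL^\infty$, and LP-partial FR never excludes $w=1$.
\end{proof}

\section{Conclusion}

For Sherali--Adams relaxations with a PSD moment matrix and $k\geq3d$, the
boundary of LP-partial FR is the boundary of the constraint satisfaction
dichotomy.  On the tractable side, one LP identifies the minimal face.  This
face is described by equalities between local events, and a principal submatrix
restores Slater's condition without changing the relaxation.  On the other
side, the LP steps can stop early at every sufficiently high level.

One range remains open.  For domains with more than two elements and
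$2d\leq k<3d$, Theorem~\ref{thm:structure} still describes the minimal face by
event equalities.  We do not know whether repeated LP steps always find them, as
they do for binary variables.

\end{document}
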